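# Exactly Which Deals Are Needed to Negotiate Socially Optimal Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who trade indivisible resources by means of locally acceptable deals will reach a socially optimal allocation, provided their protocol admits enough deals. Endriss, Maudet, Sadri and Toni showed that, for arbitrary utility functions, it must admit every deal that is not independently decomposable. We determine the exact set of deals required for modular, submodular and arbitrary utility functions, each with and without monotonicity. We do so for rational negotiation with side payments, for rational negotiation without side payments, and for egalitarian negotiation. In each case there is a unique least protocol guaranteeing convergence, described by a condition on the graph of transfers. With side payments, we also settle the cases of gross substitutes and supermodular functions. Without side payments, additive utility functions already require every deal whose graph is connected and has no cut vertex.

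## 1. Introduction

One way of allocating resources in a multiagent system is to leave the matter to the agents. They start from some allocation and agree on one deal after another, each judged by its effect on those taking part. The system designer supplies a *protocol*, which says what deals may be proposed. Complex deals are hard to arrange, so the protocol should be as small as possible, but it should never leave the society stuck short of an optimum.

Building on work by Sandholm (1998), Endriss, Maudet, Sadri and Toni (2006), henceforth EMST, studied this problem for three models of negotiation. For each model they proved a *convergence* theorem: if all deals are admitted, negotiation ends in an optimal allocation. They also proved a *necessity* theorem: every deal that does not fall apart into deals between disjoint groups of agents is indispensable for some utility functions.

Later work has mostly fixed a simple protocol and asked for which preferences it works. With side payments, deals over single resources suffice for modular functions, and this class is maximal (Chevaleyre, Endriss, & Maudet, 2010). Small deals suffice in separable domains (Chevaleyre, Endriss, Lang, & Maudet, 2005), whereas 2-additive functions can require a deal involving all resources (Chevaleyre, Endriss, Estivie, & Maudet, 2008). Without side payments, cyclic exchanges of single resources do not ensure Pareto optimality for additive functions (Beynier, Bouveret, Lemaître, Maudet, & Rey, 2018), and testing Pareto optimality is coNP-complete (de Keijzer, Bouveret, Klos, & Zhang, 2009). Such negative results show that *some* complex deals are needed, but not which ones.

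In this paper we fix the class of utility functions and find its least protocol. Each entry of Table 1 stands for a convergence theorem together with a matching necessity theorem: a protocol guarantees optimal outcomes *if and only if* it contains all the deals listed. The deal types are defined in Section 2.3. In particular, the *connected* deals are those that are not independently decomposable.

| Utility functions | With side payments | Without side payments | Egalitarian |
|---|---|---|---|
| arbitrary | connected† | connected† | connected† |
| submodular | serial | brokered | connected |
| modular | 1-deals† | nonseparable | connected |
| monotonic | connected† | rooted | rooted |
| monotonic submodular | serial | narrowly rooted | narrowly rooted |
| monotonic modular | 1-deals† | 1-deals and strong nonseparable deals | leaf-rooted |

*Table 1: Least protocols. Entries marked † follow from EMST and Chevaleyre et al. (2010). To our knowledge, the other twelve are new.*

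Three entries bear directly on the necessity theorems of EMST. Their egalitarian theorem turns out to hold even for modular functions. It does not hold for monotonic functions, a case they left unresolved in their Section 5.4. And the clause on monotonic functions in their theorem for negotiation without side payments needs correcting, as only rooted deals are necessary.

With side payments, we also show that the least protocol for gross substitutes consists of the *trails*. The convergence half of this statement is known in substance. It reflects Murota's (1996) cycle criterion for valuated matroid intersection and the chain stability theorem of Hatfield, Kominers, Nichifor, Ostrovsky and Westkamp (2021). We add that not a single trail can be omitted.

Section 2 sets up the framework. Sections 3, 4 and 5 treat the three models in turn, proving convergence first and necessity second. Section 6 estimates how many deals the least protocols contain, and Section 7 concludes.

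## 2. Preliminaries

### 2.1 Allocations, Deals and Utilities

Fix a finite set $\mathcal A$ of at least two agents and a finite set $\mathcal R$ of resources. An *allocation* $A$ partitions $\mathcal R$ into bundles $A(i)$, one per agent. A *deal* is a pair $\delta=(A,A')$ of distinct allocations, and it *involves* the agents whose bundles change. Agent $i$ has a utility function $u_i:2^{\mathcal R}\to\mathbb R$. We write $u_i(A)$ for $u_i(A(i))$, and put $sw_u(A)=\sum_i u_i(A)$ and $sw_e(A)=\min_i u_i(A)$. We use $S+r$ and $S-r$ for adding and removing one element.

**Definition 1 (Classes of utility functions).** A function $u$ is

- *monotonic* if $S\subsetneq T$ implies $u(S)\le u(T)$, and *strictly monotonic* if this inequality is always strict;
- *modular* if $u(S)=u(\emptyset)+\sum_{r\in S}w(r)$ for some real *values* $w(r)$, and *additive* if moreover $u(\emptyset)=0$;
- *submodular* if $u(S)+u(T)\ge u(S\cup T)+u(S\cap T)$ for all $S,T$, and *supermodular* if $-u$ is submodular;
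- *gross substitutes* if, for all $S,T$ and $r\in S\setminus T$, the sum $u(S)+u(T)$ is at most $u(S-r)+u(T+r)$, or at most $u(S-r+s)+u(T+r-s)$ for some $s\in T\setminus S$;
- *2-additive* if it is a polynomial of degree at most two in the indicator variables of the resources;
- *dichotomous* if it takes only the values 0 and 1.

This definition of gross substitutes, also known as M$^\natural$-concavity, is equivalent to that of Kelso and Crawford (1982); see Fujishige and Yang (2003). Modular functions are gross substitutes, and gross substitutes functions are submodular.

### 2.2 Sufficient Protocols and Necessary Deals

**Definition 2 (Models of negotiation).** The three models specify which deals $(A,A')$ are *acceptable* and which allocations are *optimal*.

- *With side payments*, a deal is acceptable (individually rational) if $sw_u(A)<sw_u(A')$. Optimal allocations maximise $sw_u$.
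- *Without side payments*, a deal is acceptable (cooperatively rational) if no agent loses utility and some agent gains. Optimal allocations are the Pareto optimal ones.
- In the *egalitarian* model, a deal is acceptable (equitable) if it strictly raises the minimum utility among the agents involved. Optimal allocations maximise $sw_e$.

By Lemma 1 of EMST, the first condition is equivalent to the existence of payments that make all agents involved better off. In the first two models, adding a constant to a utility function changes nothing, so "modular" and "additive" are interchangeable there.

Every sequence of acceptable deals is finite. In the first two models $sw_u$ rises with each deal, and in the third the allocation rises in the leximin-ordering (EMST, Lemma 3).

**Definition 3 (Sufficiency and necessity).** Fix a model and a class $\mathcal U$ of utility functions. A *protocol* is a set of deals. It is *sufficient* for $\mathcal U$ if, for all utility functions from $\mathcal U$, every sequence of acceptable deals from the protocol that cannot be extended ends in an optimal allocation. A deal $\delta$ is *necessary* for $\mathcal U$ if, for some utility functions from $\mathcal U$ and some initial allocation, every sequence of acceptable deals leading to an optimal allocation includes $\delta$.

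A sufficient protocol contains every necessary deal. Hence a sufficient protocol consisting of necessary deals is the least sufficient protocol, and no other deal is necessary.

To prove sufficiency, it is enough to show that every non-optimal allocation admits an acceptable deal from the protocol. To prove that $(A,A')$ is necessary, it is enough to find utility functions for which $A$ is not optimal and $(A,A')$ is the only acceptable deal from $A$.

### 2.3 Deal Types

The *graph* of $\delta=(A,A')$ has the agents involved as vertices. Each resource that changes hands is an arc from its old owner (the *tail*) to its new owner (the *head*). We write $D$ for the set of arcs, and $\mathrm{In}(i)$ and $\mathrm{Out}(i)$ for the arcs entering and leaving $i$.

For $X\subseteq D$, let $A_X$ be the allocation obtained from $A$ by making only the transfers in $X$. Put
$$g_i(X)=u_i(A_X)-u_i(A),\qquad g(X)=\sum_i g_i(X).$$

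Connectivity and cycles ignore directions unless we say otherwise, and two arcs with the same ends form a cycle. Agent $i$ *reaches* $k$ if there is a directed path, possibly of length zero, from $i$ to $k$. We need three further notions.

- Two arcs are in the same *block* if they are equal or lie on a common cycle. In a connected graph, a *cut agent* is one belonging to more than one block. Equivalently, the arcs split into two non-empty parts that have only this agent in common.
- The *pieces* of a deal are the blocks of its strongly connected components, together with the singletons $\{r\}$ for the arcs $r$ lying on no directed cycle.
- A *link at $i$* is a pair of distinct arcs incident with $i$. It is *serial* if one arc enters $i$ and the other leaves $i$, and *parallel* otherwise.

**Definition 4 (Deal types).** A deal is *connected* if its graph is. A connected deal is

- a *1-deal* if it has one arc;
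- a *trail* if its arcs can be listed so that the head of each is the tail of the next;
- *serial* (*parallel*) if any two arcs are joined by a chain of serial (parallel) links;
- *nonseparable* if it has no cut agent;
- *brokered* if every cut agent both gives and receives;
- *strong* if every arc lies on a directed cycle;
- *rooted* if it has a *root*, that is, an agent reached by all agents involved;
- *narrowly rooted* if it is rooted and any agent who receives without giving receives just one resource;
- *leaf-rooted* if it has a root that belongs to exactly one piece.

## 3. Negotiation with Side Payments

### 3.1 A Submodular Example

Suppose agent 1 has two needs, each worth 4. Resource $a$ meets the first, $b$ meets the second, and $c$ meets both. Agents 2 and 3 have additive functions. Agent 2 values $a$ and $b$ at 2 each, agent 3 values $c$ at 5, and their other values are 0.

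If agent 1 holds $c$ and agent 2 holds $a$ and $b$, social welfare is 12. The only better allocation, with welfare 13, results from passing $a$ and $b$ to agent 1 and $c$ to agent 3. So this deal, which is serial but not a trail, is necessary for submodular functions. We shall see that the simpler deal of just passing $a$ and $b$ to agent 1 is not.

### 3.2 Convergence to Maximal Utilitarian Welfare

**Lemma 1 (Splitting a deal).** *Let $D$ be partitioned into $X$ and $Y$. Then $g_i(X)+g_i(Y)\ge g_i(D)$ in each of these cases:*

*(a) all arcs at $i$ lie in the same part;*

*(b) $u_i$ is modular;*

*(c) $u_i$ is submodular, and $i$ only gives or only receives;*

*(d) $u_i$ is supermodular, $\mathrm{In}(i)$ lies in one part and $\mathrm{Out}(i)$ in the other.*

*Proof.* In (a) and (b) equality holds. In (c), the union and intersection of $A_X(i)$ and $A_Y(i)$ are $A(i)$ and $A'(i)$, in some order. In (d), the union and intersection of $A(i)$ and $A'(i)$ are $A_X(i)$ and $A_Y(i)$, in some order. The defining inequalities give the claim. □

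**Theorem 1 (Convergence with side payments).** *With side payments, the following protocols are sufficient:*

*(i) connected deals, for arbitrary functions;*

*(ii) serial deals, for submodular functions;*

*(iii) parallel deals, for supermodular functions;*

*(iv) trails, for gross substitutes functions;*

*(v) 1-deals, for modular functions.*

*Proof.* Let $A$ be non-optimal, and choose an acceptable deal $(A,A')$ with as few arcs as possible. Then $g(D)>0\ge g(X)$ for all $X\subsetneq D$. So there is no partition of $D$ into two non-empty parts to which Lemma 1 applies for every agent. Cases (a) and (b) of the lemma give (i) and (v).

For (ii), suppose the deal is not serial, and partition $D$ so that no serial link joins the two parts. An agent who both gives and receives then has all its arcs in one part. Thus (a) or (c) applies to everyone, a contradiction.

For (iii), suppose the deal is not parallel, and partition $D$ so that no parallel link joins the parts. Each set $\mathrm{In}(i)$ and each set $\mathrm{Out}(i)$ then lies in one part, so (a) or (d) applies to everyone.

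For (iv), recall that $\varphi:\mathbb Z^V\to\mathbb R\cup\{-\infty\}$ is *M-concave* if, whenever $\varphi(x)$ and $\varphi(y)$ are finite and $x_a>y_a$, there is a $b$ with $x_b<y_b$ and
$$\varphi(x)+\varphi(y)\le\varphi(x-e_a+e_b)+\varphi(y+e_a-e_b).$$
Take $V=\mathcal R\cup\mathcal A$. Put $\varphi_i(\chi_S-|S|e_i)=u_i(S)$ for $A(i)\cap A'(i)\subseteq S\subseteq A(i)\cup A'(i)$, where $\chi_S$ is the indicator vector of $S$, and put $\varphi_i=-\infty$ elsewhere.

We use two standard facts (Murota, 2003, Chapter 6). First, $\varphi_i$ is M-concave when $u_i$ is gross substitutes. Second, the convolution $\varphi(x)=\max\{\sum_i\varphi_i(x^i):\sum_i x^i=x\}$ of M-concave functions with finite non-empty effective domains is M-concave. Here $\varphi(\chi_{\mathcal R}-\sum_i k_ie_i)$ is the largest welfare of an allocation $A_X$ with bundle sizes $k_i$.

Let $x$ and $y$ be the points of this form given by the bundle sizes of $A$ and $A'$. Their $\ell_1$-distance is $\sum_i\big||\mathrm{In}(i)|-|\mathrm{Out}(i)|\big|$, which is even. If it is at least 4, the exchange inequality yields two points of the same form, each different from both $x$ and $y$. Hence there are $X,Y\subsetneq D$ with
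$$sw_u(A_X)+sw_u(A_Y)\ge\varphi(x)+\varphi(y)\ge sw_u(A)+sw_u(A').$$
This says $g(X)+g(Y)\ge g(D)>0$, a contradiction. So the distance is at most 2. The graph is connected, so it is a trail by Euler's theorem. □

### 3.3 Necessity of the Remaining Deals

One construction covers all five cases, and it will serve again in Section 4. Fix a deal $(A,A')$, an arc $r^*$ with head $j$, a set $\Lambda$ of links, and integer *prices* $\pi(r)$ for $r\in\mathcal R$.

A bundle *breaks* a serial link if it contains both or neither of the link's two resources. It breaks a parallel link if it contains exactly one of them. Let $b_i(S)$ count the links of $\Lambda$ at $i$ that $S$ breaks, and define
$$u_i(S)=\pi(S)-\big|S\setminus(A(i)\cup A'(i))\big|-b_i(S)+\tfrac12\,[\,i=j\text{ and }r^*\in S\,].\tag{1}$$
Here $\pi(S)=\sum_{r\in S}\pi(r)$, and $[\,\cdot\,]$ is 1 if the condition holds and 0 otherwise. A set $X\subseteq D$ *separates* a link if it contains exactly one of its arcs.

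**Lemma 2 (Enforcing links).** *The functions (1) have the following properties.*

*(a) An allocation $B$ satisfies $sw_u(B)>sw_u(A)$ iff $B=A_X$ for some $X$ that contains $r^*$ and separates no link of $\Lambda$. For such $X$,*
$$g_i(X)=\pi(\mathrm{In}(i)\cap X)-\pi(\mathrm{Out}(i)\cap X)+\tfrac12[\,i=j\,].$$

*(b) They are 2-additive. They are strictly monotonic if all prices are at least $|\Lambda|+2$.*

*(c) They are modular if $\Lambda$ is empty, submodular if all its links are serial, and supermodular if all are parallel. They are gross substitutes if all links are serial and the links at each agent are pairwise disjoint.*

*Proof.* (a) The price terms add up to $\pi(\mathcal R)=sw_u(A)$ in every allocation. Each penalty costs at least 1, and the bonus is $\frac12$. So $B$ is better than $A$ iff it earns the bonus and incurs no penalty. The first kind of penalty is absent iff $B=A_X$ for some $X$. The bundle $A_X(i)$ breaks a link at $i$ iff $X$ separates that link. The formula for $g_i(X)$ follows.

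(b) In terms of indicator variables, a serial link $\{r,s\}$ contributes $-1+x_r+x_s-2x_rx_s$ and a parallel link contributes $-x_r-x_s+2x_rx_s$. Adding a resource to a bundle increases the penalties by at most $|\Lambda|+1$.

(c) The first three claims follow from the signs of the quadratic terms. For the last, let $r\in S\setminus T$. If $r$ is linked at $i$ to some $s\in T\setminus S$, exchanging $r$ and $s$ preserves $u_i(S)+u_i(T)$. Otherwise, moving $r$ from $S$ to $T$ does not decrease this sum, because a partner of $r$ that lies in $T$ also lies in $S$. □

**Theorem 2 (Necessity with side payments).** *In each case of Theorem 1, every deal in the protocol is necessary for the class in question. This remains true if the functions must also be strictly monotonic and 2-additive.*

*Proof.* Choose $\Lambda$ to consist of (i) all links, (ii) all serial links, (iii) all parallel links, or (v) no links. For (iv), list the trail as $r_1,\dots,r_k$ and take the link $\{r_t,r_{t+1}\}$ at the head of $r_t$, for each $t<k$. At any one agent these links are disjoint.

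Set all prices to $|\Lambda|+2$. By Lemma 2, the functions (1) lie in the required class. In each case, $D$ is the only set that contains $r^*$ and separates no link. So $A'$ is the only allocation with higher welfare than $A$. □

### 3.4 Maximality

The classes in (ii)–(iv) cannot be enlarged without enlarging the protocol. Chevaleyre et al. (2010) proved the corresponding result for (v). Like them, and like Gul and Stacchetti (1999) in their work on Walrasian equilibria, we surround one offending function with simple ones.

**Theorem 3 (Maximal classes).** *Suppose there are at least three agents and side payments are allowed. If $u$ is not submodular (supermodular, gross substitutes), then the serial deals (parallel deals, trails) are not sufficient for the class consisting of $u$ and all modular functions.*

*Proof.* We first find bundles $S,T$ and an additive function $p$ such that, among the bundles between $S\cap T$ and $S\cup T$, the function $u-p$ is maximised exactly at $S$ and $T$. For a bundle $Z$ and sets $W$ disjoint from it, let $v(W)$ be $u(Z\cup W)$ minus the modular function of $W$ that agrees with it on the empty set and the singletons.

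If $u$ is not submodular, there are $Z,a,b$ with $v(\{a,b\})>0$. If it is not supermodular, there are $Z,a,b$ with $v(\{a,b\})<0$. In either case, subtract $v(\{a,b\})/2$ for each of $a$ and $b$. The maximisers are $S=Z$, $T=Z+a+b$ in the first case, and $S=Z+a$, $T=Z+b$ in the second.

The third case is that $u$ is submodular but not gross substitutes. By the local characterisation of Reijnierse, van Gellekom and Potters (2002), there are then $Z$ and distinct $a,b,c\notin Z$ with
$$u(Z+a+b)+u(Z+c)>\max\{u(Z+a+c)+u(Z+b),\;u(Z+b+c)+u(Z+a)\}.$$
Put $\alpha=-v(\{a,b\})$ and $\beta=\min\{-v(\{a,c\}),-v(\{b,c\})\}$, so that $0\le\alpha<\beta$. Submodularity gives $v(\{a,b,c\})\le-\alpha-\beta$.

Choose $t$ with $\alpha<t<(\alpha+\beta)/2$, and add the values $t$, $t$ and $2t-\alpha$ for $a$, $b$ and $c$. Now $\{c\}$ and $\{a,b\}$ are worth $2t-\alpha$. Every other subset is worth at most $\max\{t,\,3t-\alpha-\beta,\,4t-2\alpha-\beta\}$, which is smaller. So take $S=Z+c$ and $T=Z+a+b$.

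Give $u$ to agent 1, and let the deal $(A,A')$ change its bundle from $S$ to $T$. Its partner for every transfer is agent 2, except that in the third case $c$ goes to agent 3. Agent 2 keeps all resources outside $S\cup T$. The first deal is neither serial nor a trail, the second is not parallel, and the third is not a trail.

The other agents have additive functions. The partner for a moved resource $r$ values it at $p(r)$, agent 2 values each resource outside $S\cup T$ at $L$, and all remaining values are $-L$. For large $L$, every optimal allocation has the form $A_X$. The welfare of $A_X$ is $(u-p)(A_X(1))$ plus a constant, so exactly $A$ and $A'$ are optimal.

Finally, perturb a partner's value for one moved resource slightly in favour of $A'$. Then $(A,A')$ is the only acceptable deal from $A$, and hence is necessary. □

## 4. Negotiation without Side Payments

### 4.1 A Monotonic Example

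Consider the connected deal in which agent 1 passes $r_1$ to agent 2 and $r_2$ to agent 3. Suppose it is cooperatively rational and all utility functions are monotonic. Agent 1 cannot gain, so one of the others does, say agent 2. But then passing only $r_1$ is cooperatively rational as well. So the protocol consisting of all other deals is sufficient, and our deal is not necessary.

This contradicts the clause on monotonic functions in Theorem 5 of EMST. Their proof reuses functions that essentially count resources, under which an agent whose bundle shrinks loses utility. Their claims for arbitrary and for dichotomous functions are unaffected.

### 4.2 Convergence to Pareto Optimality

The next lemma will also be used for the egalitarian model. Say that $X\subseteq D$ *serves* agent $j$ if $g_j(X)>0$ and $u_i(A_X)\ge u_i(A')$ for every other agent $i$ incident with $X$.

For an agent $v$, let $U(v)$ be the set of arcs whose head reaches $v$. We shall repeatedly use the following observation.

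> (∗) In $A_{U(v)}$, each agent $i$ who reaches $v$ holds a superset of $A'(i)$. No other agent is incident with $U(v)$.

**Lemma 3 (Minimal deals).** *Suppose $D$ serves $j$ and no proper subset of $D$ does. Then:*

*(a) the deal is connected;*

*(b) if all functions are monotonic, $j$ is a root;*

*(c) if they are monotonic and submodular, the deal is narrowly rooted;*

*(d) if they are monotonic and modular, $j$ belongs to exactly one piece.*

*Proof.* (a) The arcs of the connected component of $j$ serve $j$.

(b) By (∗), $U(j)$ serves $j$. So $U(j)=D$.

(c) By (b), an agent who receives without giving must be $j$. In that case, by submodularity, some $r\in\mathrm{In}(j)$ satisfies $u_j(A(j)+r)>u_j(A)$. Let $v$ be its tail. Since $j$ does not reach $v$, the set $U(v)+r$ serves $j$ by (∗), and $r$ is its only arc at $j$. This set must be $D$, so $\mathrm{In}(j)=\{r\}$.

(d) If $j$ gives nothing, use (c). So suppose $\mathrm{Out}(j)\ne\emptyset$, and let $K$ be the strongly connected component of $j$. No arc leaves $K$, because $j$ is a root.

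Suppose some $r\in\mathrm{In}(j)$ has its tail $v$ outside $K$. If $j$ values $r$ at 0, then $D-r$ serves $j$. Otherwise $U(v)+r$ serves $j$, and this set omits $\mathrm{Out}(j)$. Both are impossible, so all arcs at $j$ lie within $K$.

If $j$ belongs to two pieces, the arcs within $K$ split into non-empty sets $K_1,K_2$ that have only the agent $j$ in common. For $t=1,2$, let $X_t$ consist of $K_t$ and all arcs not within $K$, except those entering an agent of $K_{3-t}$. In $A_{X_t}$:

- each agent $i$ outside $K$ holds a superset of $A'(i)$;
- each agent $i\ne j$ of $K_t$ holds exactly $A'(i)$;
- the agents of $K_{3-t}$ other than $j$ are untouched.

By modularity, $g_j(X_1)+g_j(X_2)=g_j(D)>0$. So one of the proper subsets $X_1,X_2$ serves $j$, a contradiction. □

**Theorem 4 (Convergence without side payments).** *Without side payments, the following protocols are sufficient:*

*(i) brokered deals, for submodular functions;*

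*(ii) nonseparable deals, for modular functions;*

*(iii) rooted deals, for monotonic functions;*

*(iv) narrowly rooted deals, for monotonic submodular functions;*

*(v) 1-deals and strong nonseparable deals, for monotonic modular functions;*

*(vi) strong deals, for strictly monotonic functions;*

*(vii) strong nonseparable deals, for strictly monotonic modular functions.*

*Proof.* Let $A$ be non-optimal. Choose an acceptable deal $(A,A')$ with as few arcs as possible, and an agent $j$ who gains from it. Any set serving $j$ yields an acceptable deal, so Lemma 3 applies. The deal is therefore connected, and (iii) and (iv) follow.

For (i) and (ii), suppose the deal is not of the stated type. Then $D$ splits into non-empty parts $X,Y$ with only one common agent $c$, and $g_c(X)+g_c(Y)\ge g_c(D)\ge0$ by Lemma 1(c) or (b). Every other agent obtains its full gain from one part and is untouched by the other.

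If $g_c(X)$ or $g_c(Y)$ is positive, the corresponding part is acceptable. Otherwise $g_c(X)=g_c(Y)=g_c(D)=0$. Then $j\ne c$, and the part containing the arcs of $j$ is acceptable. Either way, minimality is contradicted.

For (v), the deal is nonseparable by (ii). Suppose an arc $r$ from $v$ to $k$ lies on no directed cycle. Agent $k$ values $r$ positively, as otherwise $D-r$ would be acceptable. By (∗), $U(v)+r$ is then acceptable, so it equals $D$. Thus $r$ is the only arc at $k$ and forms a block by itself. Hence $D=\{r\}$.

For (vi), suppose again that an arc $r$ with tail $v$ lies on no directed cycle. Then $r\notin U(v)$, so in $A_{U(v)}$ agent $v$ holds a proper superset of $A'(v)$ and gains relative to $A$. By (∗) nobody loses, which contradicts minimality.

Finally, the arguments for (ii) and (vi) concern the same deal, and together they give (vii). □

### 4.3 Necessity of the Remaining Deals

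The idea is to find prices at which the deal leaves each agent's budget exactly balanced, while its parts do not. As in the proof of the first welfare theorem, an unbalanced exchange then makes somebody worse off.

A *circulation* assigns real numbers to the arcs of a graph so that inflow equals outflow at every vertex. Its *restriction* to a set $X$ of arcs is obtained by setting it to zero outside $X$.

**Lemma 4 (Generic circulations).** *Every loopless directed multigraph has an integer circulation $f$ whose restriction to a set $X$ is a circulation only if $X$ is a union of blocks. If every arc lies on a directed cycle, $f$ can be chosen positive on all arcs.*

*Proof.* Let $Z$ be the space of circulations, and let $Z_X$ be the subspace of those whose restriction to $X$ is a circulation. If $X$ is not a union of blocks, some cycle has arcs both inside and outside $X$. The circulation with values $\pm1$ around this cycle is not in $Z_X$, because its restriction is supported on a non-empty forest. So $Z_X$ is a proper subspace.

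The union of these finitely many proper subspaces is closed and nowhere dense in $Z$, and rational points are dense in $Z$. Choose a rational point outside the union and clear denominators.

If every arc lies on a directed cycle, the sum of the directed cycles is a positive circulation. The positive circulations then form a non-empty open subset of $Z$, within which we can make our choice. □

Rooted deals call for a different construction.

**Lemma 5 (Rooted deals).** *Both without side payments and in the egalitarian model, every rooted deal is necessary for monotonic dichotomous functions, and every narrowly rooted deal is necessary for monotonic submodular functions.*

*Proof.* We construct integer-valued functions $u_i\le0$ and an agent $j$ with two properties:

- in $A$, agent $j$ has utility $-1$ and everyone else has utility 0;
- $A'$ is the unique allocation in which everyone has utility 0.

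Then $A$ is not optimal and $(A,A')$ is acceptable in both models. Any acceptable deal from $A$ must raise $j$ to 0 and leave everyone else at 0, so it is $(A,A')$.

In both constructions, $u_i(B)=0$ will imply $B(i)\supseteq A(i)$ or $B(i)\supseteq A'(i)$. Suppose everyone has utility 0 in $B$, and $B(k)\supseteq A'(k)$. If $r$ is an arc from $i$ to $k$, then $r\notin B(i)$, and hence $B(i)\supseteq A'(i)$. So this inclusion *propagates* to all agents who reach $k$. It holds automatically for agents not involved in the deal. If it holds for everyone, then $B=A'$.

For a rooted deal, let $j$ be a root. Put $u_i(S)=0$ if $S\supseteq A'(i)$, or if $i\neq j$ and $S\supseteq A(i)$. Otherwise put $u_i(S)=-1$. A root receives something, so $u_j(A)=-1$. Propagation from $j$ gives uniqueness. These functions are monotonic, and adding 1 to all of them makes them dichotomous.

For a narrowly rooted deal, let $r^*$ be an arc leaving a root, if there is one. Otherwise let it be the unique arc entering the root. Let $j$ be the head of $r^*$. Let $\mathcal F_i$ consist of

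- the singletons $\{r\}$ with $r\in A(i)\cap A'(i)$,
- the pairs $\{r,s\}$ with $r\in\mathrm{In}(i)$ and $s\in\mathrm{Out}(i)$, and
- the singleton $\{r^*\}$, if $i=j$.

Let $u_i(S)$ be minus the number of members of $\mathcal F_i$ disjoint from $S$. Up to a constant this is a coverage function, so it is monotonic and submodular. It takes the required values in $A$ and $A'$. A bundle meeting all members of $\mathcal F_i$ contains $A(i)$ or $A'(i)$.

If everyone has utility 0 in $B$, then $r^*\in B(j)$, so the tail $v$ of $r^*$ satisfies $B(v)\supseteq A'(v)$. If $v$ is a root, propagation gives $B=A'$. Otherwise all involved agents except $j$ reach $v$, and $B(j)\supseteq A'(j)$ because $\mathrm{In}(j)=\{r^*\}$. Again $B=A'$. □

**Theorem 5 (Necessity without side payments).** *In each case of Theorem 4, every deal in the protocol is necessary for the class in question. In case (vi), this remains true if the functions must also be gross substitutes.*

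*Proof.* Lemma 5 covers (iii) and (iv). For a 1-deal in (v), let each resource be worth 1 to its owner in $A'$ and 0 to everyone else. The deal is then acceptable, and no other deal from $A$ raises $sw_u$.

In all other cases we use the functions (1), with prices on $D$ given by a circulation from Lemma 4. We choose $\Lambda$ as follows.

- For a nonseparable deal in (ii), (v) or (vii), let $\Lambda$ be empty.
- For (i), take all serial links.
- For (vi), let $P_1,\dots,P_k$ be the blocks containing a cut agent $i$. Each contains an arc entering $i$ and an arc leaving $i$, since every arc lies on a directed cycle. For each $t<k$, link an arc of $P_t$ entering $i$ with an arc of $P_{t+1}$ leaving $i$. These links are serial and disjoint. Do this for every cut agent.

In (v)–(vii), take the circulation positive and multiply it by $|\Lambda|+2$. Resources outside $D$ always have price $|\Lambda|+2$. By Lemma 2, the functions lie in the required class. The deal is acceptable, since $j$ gains $\frac12$ and all other utilities are unchanged.

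Any acceptable deal from $A$ raises $sw_u$. By Lemma 2(a), it leads to some $A_X$ where $X$ contains $r^*$ and separates no link. Since nobody loses, the integers
$$\pi(\mathrm{In}(i)\cap X)-\pi(\mathrm{Out}(i)\cap X)$$
are all at least $-\frac12$, and hence non-negative. Their sum is zero, so they all vanish. By Lemma 4, $X$ is a union of blocks.

In each case, the links at a cut agent join all the blocks meeting there, so $X$ contains all of these blocks or none. As the graph is connected and $X$ is non-empty, $X=D$. □

Case (vi) shows that, among strictly monotonic functions, neither submodularity nor gross substitutes allows us to dispense with even one deal. With side payments, each of these restrictions yields a smaller protocol.

## 5. Negotiation in Egalitarian Societies

### 5.1 Convergence to Maximal Egalitarian Welfare

**Theorem 6 (Egalitarian convergence).** *In the egalitarian model, the following protocols are sufficient:*

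*(i) connected deals, for arbitrary functions;*

*(ii) rooted deals, for monotonic functions;*

*(iii) narrowly rooted deals, for monotonic submodular functions;*

*(iv) leaf-rooted deals, for monotonic modular functions.*

*Proof.* Let $A$ be non-optimal, and let $j$ be an agent with $u_j(A)=sw_e(A)$. Consider the deals from $A$ that involve $j$ and leave every agent involved strictly above $sw_e(A)$. They are all equitable, and any deal leading to an optimal allocation is among them.

Choose such a deal with as few arcs as possible. Any subset of its arcs that serves $j$ yields another deal of this kind. So Lemma 3 applies and gives all four claims. □

### 5.2 Necessity of the Remaining Deals

The next theorem strengthens Theorem 8 of EMST by establishing its conclusion for modular functions. It also settles the monotonic case.

**Theorem 7 (Egalitarian necessity).** *In each case of Theorem 6, every deal in the protocol is necessary for the class in question. In case (i), this remains true if all functions must be modular.*

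*Proof.* Lemma 5 covers (ii) and (iii). We treat (i) and (iv) together.

- In case (i), let $H=D$, and call the blocks *cells*. Let $j$ be an involved agent who is not a cut agent, for instance a leaf of a spanning tree.
- In case (iv), let $H$ be the set of arcs on directed cycles, and call the pieces *cells*. Let $j$ be a root belonging to exactly one piece.

Either way, the cells are the blocks of $H$ together with the single arcs outside $H$, and $j$ belongs to just one cell.

*Step 1: Ordering the cells.* We list the cells and name one agent of each cell as its *beneficiary*, so that the following hold.

1. Agent $j$ is the beneficiary of the first cell.
2. If $i$ belongs to a cell $P$ without being its beneficiary, then every cell with beneficiary $i$ comes after $P$.
3. Each involved agent $i\ne j$ belongs to a cell of which it is not the beneficiary.

In case (i), start with the block containing $j$. Traverse the tree of blocks so that each later block shares exactly one agent with the earlier ones, and make that agent its beneficiary. An agent other than $j$ is then the beneficiary of all its blocks except the first. This gives properties 1–3.

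In case (iv), order the strongly connected components so that arcs between components run from later to earlier ones. The component of $j$ comes first, since it is the only one that no arc leaves. Its *anchor* is $j$. In every other component, choose as anchor the tail of an arc leaving it.

Now take the components in order. For each, first list its blocks as in case (i), with the anchor in the role of $j$. Then list the arcs entering the component, each with its head as beneficiary.

Property 1 holds because $j$ lies in only one cell. Property 2 holds for blocks as before. It holds for an arc between components because the tail lies in a later component. Property 3 holds for an anchor by virtue of its leaving arc, and for any other agent by virtue of its first block.

For each involved $i\ne j$, fix a cell as in property 3 and call it the *home* of $i$. Let $c_i$ be the number of cells with beneficiary $i$. Note that $c_j=1$.

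*Step 2: The utility functions.* Apply Lemma 4 to $H$, with $f$ positive in case (iv). Start from the following integer values:

- a resource $r\in H$ is worth $f(r)$ to its head and tail, and $f(r)-1$ to everyone else;
- a resource in $D\setminus H$ is worth 0 to everyone;
- a resource outside $D$ is worth 1 to its owner and 0 to everyone else.

Put $\varepsilon=1/(|D|+1)$, and make two kinds of adjustment.

- For each cell, choose one of its arcs at the beneficiary $i$. Change $i$'s value for it by $+\varepsilon$ if it enters $i$, and by $-\varepsilon$ if it leaves $i$.
- For each involved $i\ne j$, choose an arc at $i$ in its home. Change $i$'s value for it by $-c_i\varepsilon$ if it enters $i$, and by $+c_i\varepsilon$ if it leaves $i$.

In case (iv) all values remain non-negative. Indeed, an adjusted value on $H$ starts at 1 or more and changes by less than 1. On an arc outside $H$ the beneficiary is the head, so both kinds of adjustment are non-negative.

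Finally, choose the constant terms so that $u_j(A)=1-\varepsilon/2$ and $u_i(A)=1$ for all $i\ne j$. Since $f$ is a circulation, the deal $(A,A')$ raises $j$'s utility by $\varepsilon$ and changes no other utility. So it is equitable, and $A$ is not optimal.

*Step 3: Deals in which nobody loses.* Let $B\ne A$ satisfy $\gamma_i:=u_i(B)-u_i(A)\ge0$ for all $i$. The adjustments contribute at most $c_i\varepsilon<1$ to $\gamma_i$. The contribution of the integer values is therefore non-negative for each agent.

But $A$ already gives each resource to an agent with the highest integer value for it. So all these contributions are zero, each resource outside $D$ stays with its owner, and each resource in $H$ is with its head or its tail. By Lemma 4, the resources of $H$ that have moved form a union of blocks of $H$.

Call a cell *executed* if all its resources are with their heads in $B$. Let $d_i$ be the number of executed cells with beneficiary $i$. We have shown that
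$$\gamma_i\le d_i\varepsilon\ \text{ for all } i,\qquad \gamma_i=(d_i-c_i)\varepsilon\ \text{ if the home of } i \text{ is executed}.\tag{2}$$
We draw two conclusions.

*(A) Some agent involved in $(A,B)$ does not gain.* If no cell is executed, nobody gains, by (2). Otherwise take the last executed cell and an agent $i$ in it other than the beneficiary. This agent is involved in $(A,B)$, and $d_i=0$ by property 2.

*(B) If $j$ gains, then $B=A'$.* By (2), the first cell is executed. We proceed by induction along the list. A later cell $P$ has a beneficiary $i\neq j$. The home of $i$ precedes $P$ by property 2, so it is executed. Now (2) and $\gamma_i\ge0$ force $d_i=c_i$, and so $P$ is executed too.

*Step 4: Equitable deals.* Let $(A,B)$ be equitable. If it does not involve $j$, then all agents involved start at utility 1, so all of them must gain. This contradicts (A).

Hence it involves $j$. Then $j$ gains, and every other agent's utility changes by more than $-\varepsilon/2$. All changes are integer multiples of $\varepsilon$, so nobody loses. By (B), we get $B=A'$. □

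The proof uses the freedom, present in the framework of EMST, to assign non-zero utility to the empty bundle. If every agent retains at least one resource in the deal, *additive* functions will do in (i) and (iv). To see this, add a common constant so that all $u_i(\emptyset)$ are non-negative. Then move each constant term into the value of a resource that the agent retains. Utilities in $A$ and $A'$ are unchanged by this move, and no bundle becomes more valuable, so no new equitable deal from $A$ arises.

## 6. The Size of the Least Protocols

Our characterisations show how much a restriction on preferences saves.

**Corollary 1 (Proportion of necessary deals).** *With $n$ agents and $m$ resources, all but a fraction of at most $n^2(1-n^{-2})^m$ of the deals are necessary in each of these settings:*

- *with side payments, for monotonic submodular functions;*
- *without side payments, for strictly monotonic additive functions;*
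- *in the egalitarian model, for monotonic additive functions.*

*With side payments and gross substitutes functions, the fraction of necessary deals tends to 0 as $m\to\infty$ with $n$ fixed.*

*Proof.* Draw $A$ and $A'$ independently and uniformly. The probability that $A(i)\cap A'(k)$ is empty for some $i,k$, possibly equal, is at most $n^2(1-n^{-2})^m$. This event includes all pairs with $A=A'$, so discarding those pairs can only lower its proportion.

In every remaining deal, each agent retains a resource and gives one to every other agent. Such a deal is serial, strong, nonseparable and leaf-rooted. Now apply Theorems 2, 5 and 7 and the remark following Theorem 7.

For a trail, $|A(1)|-|A'(1)|$ lies in $\{-1,0,1\}$. This difference is a sum of $m$ independent, identically distributed, non-constant random variables. By the central limit theorem, the probability that it lies in that set tends to 0. The last claim follows from Theorem 1(iv). □

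## 7. Conclusion

We have refined the convergence and necessity theorems of EMST into exact descriptions of the deals required by several standard classes of utility functions:

- With side payments, the least protocols for gross substitutes, submodular and supermodular functions are the trails, the serial deals and the parallel deals (Theorems 1 and 2). With at least three agents, each class is maximal for its protocol (Theorem 3).
- Without side payments, they are the nonseparable deals for additive functions, the brokered deals for submodular functions, and the rooted deals for monotonic functions (Theorems 4 and 5).
- In egalitarian societies, modular functions require all connected deals, and monotonic functions require exactly the rooted ones (Theorems 6 and 7).

The same theorems cover the monotonic modular and monotonic submodular classes. They make the value of money in negotiation quite precise: for additive functions and many resources, side payments reduce the least protocol from almost all deals to the 1-deals.

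Some cases remain open. Without side payments, we have determined the least protocol for gross substitutes only under strict monotonicity. In the egalitarian model, the necessary deals for monotonic gross substitutes lie between the leaf-rooted and the narrowly rooted ones, and we have no exact description for strictly monotonic functions or for functions required to vanish on the empty bundle. Finally, our results concern which deals must be available. How many of them a negotiation may take is a separate question, studied for other protocols by Dunne (2005).

## References

Beynier, A., Bouveret, S., Lemaître, M., Maudet, N., & Rey, S. (2018). Efficiency, sequenceability and deal-optimality in fair division of indivisible goods. arXiv:1807.11919.

Chevaleyre, Y., Endriss, U., Estivie, S., & Maudet, N. (2008). Multiagent resource allocation in $k$-additive domains: Preference representation and complexity. *Annals of Operations Research*, 163(1), 49–62.

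Chevaleyre, Y., Endriss, U., Lang, J., & Maudet, N. (2005). Negotiating over small bundles of resources. In *Proceedings of AAMAS-2005*.

Chevaleyre, Y., Endriss, U., & Maudet, N. (2010). Simple negotiation schemes for agents with simple preferences: Sufficiency, necessity and maximality. *Autonomous Agents and Multi-Agent Systems*, 20(2), 234–259.

de Keijzer, B., Bouveret, S., Klos, T., & Zhang, Y. (2009). On the complexity of efficiency and envy-freeness in fair division of indivisible goods with additive preferences. In *Proceedings of ADT-2009*.

Dunne, P. E. (2005). Extremal behaviour in multiagent contract negotiation. *Journal of Artificial Intelligence Research*, 23, 41–78.

Endriss, U., Maudet, N., Sadri, F., & Toni, F. (2006). Negotiating socially optimal allocations of resources. *Journal of Artificial Intelligence Research*, 25, 315–348.

Fujishige, S., & Yang, Z. (2003). A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*, 28(3), 463–469.

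Gul, F., & Stacchetti, E. (1999). Walrasian equilibrium with gross substitutes. *Journal of Economic Theory*, 87(1), 95–124.

Hatfield, J. W., Kominers, S. D., Nichifor, A., Ostrovsky, M., & Westkamp, A. (2021). Chain stability in trading networks. *Theoretical Economics*, 16, 197–234.

Kelso, A. S., & Crawford, V. P. (1982). Job matching, coalition formation, and gross substitutes. *Econometrica*, 50(6), 1483–1504.

Murota, K. (1996). Valuated matroid intersection I: Optimality criteria. *SIAM Journal on Discrete Mathematics*, 9(4), 545–561.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Reijnierse, H., van Gellekom, A., & Potters, J. A. M. (2002). Verifying gross substitutability. *Economic Theory*, 20(4), 767–776.

Sandholm, T. W. (1998). Contract types for satisficing task allocation: I. Theoretical results. In *Proceedings of the AAAI Spring Symposium on Satisficing Models*.
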